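# The Price of a Latent Dimension: A Sharp Order–Width Law for Point-to-Manifold Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Generative Matching Unit (GMU) of order $k$ applies an activation to the distance between its input and a $k$-dimensional affine subspace. Order zero is the radial basis function (RBF) unit, and Ghosh and Motani proposed higher orders as a remedy for the curse of dimensionality. We determine how much width one order is worth. For Gaussian inputs in $\mathbb R^d$, orders $j<k<d/2$ and frequency $\lambda\ge2$, approximating the single order-$k$ unit $\cos(\lambda\,\mathrm{dist}^2)$ to constant accuracy takes between $c\lambda^{k-j}/k^4$ and $(C\lambda)^{k-j}$ units of order $j$. The lower bound allows unbounded weights, a different activation in every unit, and any admixture of perceptrons. It separates consecutive orders, and it is exponential in $d$ when $k-j$ is proportional to $d$. For a larger class of units we find the exponent for all $j,k,d$, and the GMUs farthest from both RBFs and perceptrons turn out to be those of middle order. We also show that the best squared error for the indicator of one cylinder with $n$ units is $n^{-1/(k-j)}$, up to a logarithm. In large ambient dimension, consecutive orders remain separated when only the sign of the output matters. Finally, one GMU layer of any order needs exponential width to approximate a small ReLU network with two hidden layers.

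## 1 Introduction

A new computational unit adds expressive power when a few copies of it do the work of many copies of an old one. Ghosh and Motani [2026] introduced the Generative Matching Unit, which fits a $k$-dimensional latent code to its input and responds to the residual. In the linear case, this residual is the distance to a learned affine subspace. The order $k$ is the unit's main design parameter, and their theory argues that raising it replaces many classical units. This leads to a basic question: *how many units of order $j$ does it take to do the work of one unit of order $k$?*

**Covers and Networks.** The estimates of Ghosh and Motani (their Theorems 5.8, 5.10 and 6.1) count the geometric pieces needed to cover a decision boundary. A network is not confined to covering, because its units can cancel. For example, every unit vector $a$ satisfies

$$|x-a|^4+|x+a|^4-2(|x|^2+1)^2=8(a\cdot x)^2 .$$

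If $a_1,\dots,a_k$ is an orthonormal basis of a subspace $A$, then $\mathrm{dist}(x,A)^2=|x|^2-\sum_i(a_i\cdot x)^2$. Hence $2k+1$ RBF units with polynomial activations reproduce the boundary of a cylinder exactly. So do $d-k$ perceptrons with the square activation. A lower bound for networks must survive such cancellations, including those between nearly identical units with enormous weights.

**An Exchange Rate.** We prove such a bound, together with a matching construction. If the activation of the target oscillates at frequency $\lambda$, each missing latent dimension multiplies the required width by about $\lambda$. The same dimension adds only $d$ parameters to a GMU.

## 2 Contributions

- **The Order–Width Law (Section 4):** Emulating order $k$ by order $j$ has exponent exactly $k-j$ whenever $k<d/2$. For a larger class of units the exponent is $\min(k,d-k-1)-j$, with no restriction on $k$. The constants do not depend on the ambient dimension.
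- **Cylindrical Boundaries (Section 5):** The same exponent governs a hard-threshold GMU under square loss. For classification of $L$ nested cylinders in large dimension, dropping one order costs $\sqrt L$ units, up to a factor $\sqrt k\log L$.
- **Order Versus Depth (Section 6):** No choice of orders lets one hidden layer efficiently emulate two.

All proofs are in the Appendix.

## 3 Units, Networks and Emulation Cost

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. Norms $\|\cdot\|$ and inner products are taken in $L^2$ of the standard Gaussian measure, and $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ are absolute unless stated otherwise.

**Definition 3.1 (Linear GMU).** A GMU of order $j$ is a function $\phi(\mathrm{dist}(x,A')^2)$, where $A'$ is an affine subspace of dimension at most $j$ and $\phi$ is any real Borel function.

Our lower bounds hold for more powerful units, which may read the latent code as well as the residual.

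**Definition 3.2 (Extended Unit).** An extended unit of order $j$ has one of the following forms, with $G$ any real Borel function:

- *radial type:* $G(Bx,|x-b|^2)$, with $B\in\mathbb R^{j\times d}$ and $b\in\mathbb R^d$;
- *linear type:* $G(Bx)$, with $B\in\mathbb R^{(j+1)\times d}$.

Every GMU of order $j$ is of radial type. The extended units of order zero are exactly the RBF units and perceptrons with arbitrary activations.

A *network of width $n$* is a sum of $n$ units, with output weights and bias absorbed into the activations. Whenever error is measured in $L^2$, we assume that each unit is square integrable. We impose no bound on its norm.

**Definition 3.3 (Emulation Cost).** Fix a $k$-dimensional linear subspace $A\subset\mathbb R^d$ with $1\le k<d$, and write

$$q(x)=\mathrm{dist}(x,A)^2,\qquad f_\lambda=\cos(\lambda q),\qquad \kappa=\min(k,\,d-k-1).$$

Let $N_j(\lambda,\epsilon)$ be the least width of a network $F$ of order-$j$ GMUs with $\|F-f_\lambda\|\le\epsilon$. Define $N_j^+(\lambda,\epsilon)$ in the same way using extended units, so that $N_j^+\le N_j$.

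## 4 Representational Asymmetry Between Orders

### 4.1 The Order–Width Law

If $j\ge\kappa$, then $f_\lambda$ is itself an extended unit of order $j$. We therefore consider $j<\kappa$.

**Order $j$ → Order $k$: Lower bound.**

**Theorem 4.1.** *Let $0\le j<\kappa$ and $\lambda\ge2$. Every network $F$ of $n$ extended units of order $j$ satisfies*

$$\|F-f_\lambda\|^2\ \ge\ \|f_\lambda\|^2-C\left(\frac{\kappa^4\,n}{\lambda^{\kappa-j}}\right)^{1/3}. \tag{1}$$

Well below width $\lambda^{\kappa-j}/\kappa^4$, a network does essentially no better than the zero function.

**Order $j$ → Order $k$: Upper bound.**

**Theorem 4.2.** *For every $\epsilon\in(0,1/2]$ there is a constant $C_\epsilon$ such that, for all $d,k$, all $0\le j<\kappa$ and all $\lambda\ge2$,*

$$N_j(\lambda,\epsilon)\le(C_\epsilon\lambda)^{k-j},\qquad N_j^+(\lambda,\epsilon)\le(C_\epsilon\lambda)^{d-k-1-j}.$$

Since $q$ is chi-squared with $d-k\ge2$ degrees of freedom,
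$$\|f_\lambda\|^2=\tfrac12+\tfrac12\mathrm{Re}\,(1-4i\lambda)^{-(d-k)/2}\ge\tfrac7{16}.$$
The two theorems therefore give our main result.

**Corollary 4.3 (Order–Width Law).** *For $0\le j<\kappa$, $\lambda\ge2$ and $\epsilon\in(0,1/2]$,*

$$\frac{c}{\kappa^4}\,\lambda^{\kappa-j}\ \le\ N_j^+(\lambda,\epsilon)\ \le\ (C_\epsilon\lambda)^{\kappa-j}. \tag{2}$$

*If $k<d/2$, then $\kappa=k$ and the same bounds hold for $N_j(\lambda,\epsilon)$.*

*Remark 4.4.* For fixed orders $j<k<d/2$, the cost is $\Theta(\lambda^{k-j})$ uniformly in $d$. In particular, consecutive orders differ by a factor $\Theta(\lambda)$. Taking $j=0$ in (2) shows that a mixed layer of RBFs and perceptrons has exponent $\min(k,d-k-1)$. The advantage of a GMU over both classical units thus peaks at the middle order, where it is $2^{\Theta(d)}$ for the fixed activation $\cos(2t)$.

The separation also holds for the exponential activation used by Ghosh and Motani.

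**Corollary 4.5.** *Let $0\le j<\kappa$ and $\lambda\ge2$. There is a network $g=\sum_{p=0}^{M}a_pe^{-pq/d}$ with $M\le C\lambda d$ such that every network of extended order-$j$ units within distance $1/4$ of $g$ has width at least $c\kappa^{-4}\lambda^{\kappa-j}$.*

### 4.2 Why Cancellation Does Not Help

The proof of Theorem 4.1 has three ingredients.

**Slicing.** We restrict to parallel slices of dimension $\kappa+1$, tilted with respect to $A$. On every slice, a given unit is a function of the same $j$ linear forms and the same quadratic. All slices of the network therefore lie in one linear space $V$, which does not depend on the activations or output weights.

**Counting moments.** The space $V$ is infinite-dimensional. However, when it is tested against a Gaussian times polynomials of degree at most $\ell$, each unit contributes only about $\ell^{j+1}$ dimensions. Dimension is subadditive regardless of cancellation. The slices of the target occupy about $\lambda^\kappa$ dimensions at degree $\ell\approx\lambda$, which gives the exponent $\kappa-j-1$.

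**Complex heat flow.** The last factor of $\lambda$ is the one that separates consecutive orders. Heat flow preserves the symmetries of every unit, even at complex times, while it changes the frequency of the target. If $V$ approximates the target at one frequency, it must therefore approximate a whole band of frequencies.

## 5 Representational Efficiency for Cylindrical Boundaries

The hierarchy does not depend on an oscillating activation. It already appears for the decision region of one GMU.

**Theorem 5.1.** *Fix $0\le j<k$, $d\ge2k+2$ and $R>0$. Let $\mathcal E_n$ be the infimum of $\|F-\mathbf 1[q\le R]\|^2$ over networks of $n\ge2$ GMUs of order $j$. Then*

$$c\,n^{-1/(k-j)}\ \le\ \mathcal E_n\ \le\ C\,n^{-1/(k-j)}\log n,$$

*with constants depending on $d$ and $R$. The same bounds hold for extended units.*

If only signs matter, one cylinder is easy, as Section 1 showed. Nested cylinders are not. Say that $F$ *separates $L$ shells* if, for every integer $p\ge0$,

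$$(-1)^pF(x)>0\qquad\text{whenever } |x|\le1\text{ and }|Lq(x)-p|\le1/4 .$$

The single order-$k$ unit $\cos(\pi Lq)$ has this property.

**Theorem 5.2.** *Let $0\le j<k$ and $L\ge16$.*

*(a) Some network of at most $(9\sqrt L)^{k-j}$ GMUs of order $j$ separates $L$ shells.*

*(b) If $d>k(\sqrt L+1)$, every network of extended units of order $k-1$ that separates $L$ shells has width at least $c\sqrt{L/k}\,/\log L$.*

*Remark 5.3.* Part (b) assumes no continuity, integrability or output margin. Between consecutive orders, matching values has a cost linear in the frequency, while matching signs costs about its square root.

## 6 Order Versus Depth

GMUs of all orders are *quadratic units*: functions $\phi(Q(x))$ with $Q$ a real polynomial of degree at most two. The moment count also limits this whole class.

**Theorem 6.1.** *For $d=3p$, there is a ReLU network $g$ with two hidden layers and width polynomial in $d$ such that every network $F$ of at most $2^p/(128p^2)$ quadratic units satisfies $\|F-g\|\ge1/4$.*

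## 7 Summary of Related Work

Exponential lower bounds for sums of ridge functions go back to Eldan and Shamir [2016] and Daniely [2017], whose use of oscillating radial and inner-product targets we follow. Bortolotto et al. [2026] treat Gaussian inputs under bounds on the norms of the units. Zhu and Ren [2026] handle arbitrary square-integrable ridge functions on a cube, using a matrix test on which each ridge function has rank one. These results concern perceptrons and do not compare orders.

The closest hierarchy we know is that of Amsel et al. [2024], who show that many low-rank attention heads are needed to replace one full-rank head. They also compare the dimensions available to a unit with the spectrum of the target. They do not obtain matching exponents for each pair of ranks. The general dimension argument appears in Kamath et al. [2020].

For Sobolev classes of smoothness $r$, ridge and radial networks share the worst-case rate $n^{-r/(d-1)}$ [Maiorov, 1999, 2003]. Geuchen et al. [2024] obtain $n^{-r/(d-\ell)}$ for functions of $\ell$ linear forms. Those are results for function classes in fixed dimension, whereas (2) concerns one explicit unit and is uniform in $d$.

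Theorem 4.2 uses Maurey's sampling argument, as in Barron [1993]. Theorem 5.2(b) adapts the classical elimination of ridge functions by finite differences [Pinkus, 2015]. Mehler's formula, Fock spaces and exponentially weighted heat estimates are standard tools. To our knowledge, the moment count of Lemma A.1 and the use of complex heat flow to reach the sharp exponent are new.

## 8 Conclusion and Limitations

Below half the ambient dimension, each latent dimension of a linear GMU is worth one factor of frequency in width. Neither large weights nor specially designed activations reduce this exponent. Order still does not substitute for depth.

**Limitations:** For $k\ge d/2$, we determine the exponent for extended units but not for GMUs alone. The constant in the base of (2) is not determined. For signs, the bounds nearly match only for consecutive orders in large dimension, and we do not know whether $L^{(k-j)/2}$ is optimal for larger gaps. The $L^2$ results assume Gaussian inputs, and we do not treat curved manifolds or training.

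# Appendix: Proofs of Theoretical Results

Function spaces are complex, projections are orthogonal, and $\preceq$ is the positive semidefinite order. Fourier densities are normalized by $g(y)=\int\hat g(\xi)e^{i\xi\cdot y}\,d\xi$.

## A.1 Four Lemmas

Let $j<m$. A *$j$-space* is the set of all functions $G(By,a(y))$ in $L^2(\gamma_m)$, for a fixed $B\in\mathbb R^{j\times m}$ and a fixed real polynomial $a$ of degree at most two. It is *symmetric* if $a$ is linear or $a(y)=|y-b|^2$. Below, $P$ is the projection onto the closed span of $n$ $j$-spaces.

**Lemma A.1 (Moment Count).** *Let $w(y)=e^{-y^\top My/2}\in L^2(\gamma_m)$, with $M$ complex symmetric. If $\Pi$ projects onto a subspace of $\{Qw: Q\text{ a polynomial},\ \deg Q\le\ell\}$, then*

$$\operatorname{tr}(P\Pi)\le n\,m^2\binom{\ell+j+1}{j+1}.$$

*Proof.* Consider one $j$-space. The pushforward of the complex measure $Qw\,d\gamma_m$ under $y\mapsto(By,a(y))$ has Fourier transform

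$$J_Q(\eta,t)=\int Q(y)w(y)\,e^{i\eta\cdot By+ita(y)}\,d\gamma_m(y).$$

Put $M_t=I+M-it\nabla^2a$ and $\zeta=iB^\top\eta+it\nabla a(0)$. The real part of $M_t$ is positive definite, so $M_t$ is invertible. Gaussian integration gives

$$J_Q(\eta,t)=c(t)\,Q(\partial_\zeta)\,e^{\zeta^\top M_t^{-1}\zeta/2},\qquad c(t)\ne0 .$$

Thus $J_Q/J_1$ is a polynomial of degree at most $\ell$ in the entries of $M_t^{-1}$ and $M_t^{-1}\zeta$. By Cramer's rule, $(\det M_t)^\ell J_Q/J_1$ is a polynomial of degree at most $m\ell$ in $t$ and total degree at most $\ell$ in $\eta$. The linear map $Q\mapsto J_Q$ therefore has rank at most

$$(m\ell+1)\binom{\ell+j}{j}\le m^2\binom{\ell+j+1}{j+1}.$$

If $J_Q=0$, the pushforward vanishes, so $Qw$ is orthogonal to the $j$-space. Intersecting the $n$ kernels bounds the rank of $P\Pi$. Finally, $\operatorname{tr}(P\Pi)\le\operatorname{rank}(P\Pi)$ because $P\Pi$ is a contraction. ∎

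For $\lambda\ge2$ and $0\le h<1/4$, let $K$ be the integral operator on $L^2(\gamma_\kappa)$ with kernel

$$K(u,u')=\exp\Big(h|u|^2+h|u'|^2-\tfrac12\lambda^2|u-u'|^2\Big).$$

In the next two lemmas, $\kappa$ may be any positive integer.

**Lemma A.2 (Trace Bound).** *Let $j<\kappa$ and $m=\kappa+1$. Let $\Pi_0$ project $L^2(\gamma_1)$ onto a fixed centered Gaussian function times the polynomials of degree at most $\lambda$. Let $U$ be multiplication by $e^{iS}$, with $S$ a real quadratic form. Then*

$$\operatorname{tr}\big[P\,U(K\otimes\Pi_0)U^*\big]\le4(1-4h)^{-\kappa/2}\,n\,m^2\,\lambda^{-(\kappa-j-1)}.$$

*For $m=\kappa$, the same bound holds for $\operatorname{tr}(PK)$.*

*Proof.* In one variable, multiplication by the square root of the Gaussian density turns $K$ into a multiple of $\exp(-\alpha(u^2+u'^2)-\lambda^2(u-u')^2/2)$ on $L^2(\mathbb R)$, where $\alpha=1/4-h$. Put

$$\sigma=\sqrt{\alpha^2+\alpha\lambda^2},\qquad \nu=\frac{\sigma-\alpha}{\sigma+\alpha}.$$

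By Mehler's formula [Rasmussen and Williams, 2006, §4.3.1], the eigenfunctions are the Hermite functions $H_p(\sqrt{2\sigma}\,u)e^{-\sigma u^2}$, with eigenvalues proportional to $\nu^p$. The trace is $(1-4h)^{-1/2}$, and $1-\nu\le2\alpha/\sigma\le1/\lambda$. Hence, in $\kappa$ variables,

$$K=(1-4h)^{-\kappa/2}(1-\nu)^{\kappa+1}\sum_{p\ge0}\nu^p\,\Pi_{\le p},$$

where $\Pi_{\le p}$ projects onto a fixed Gaussian function times the polynomials of degree at most $p$.

Apply Lemma A.1 to $U(\Pi_{\le p}\otimes\Pi_0)U^*$ with $\ell=p+\lfloor\lambda\rfloor$. The result follows from

$$\sum_{p\ge0}\nu^p\binom{p+\lfloor\lambda\rfloor+j+1}{j+1}\le\nu^{-\lambda}(1-\nu)^{-j-2}$$

and $\nu^{-\lambda}\le(1-1/\lambda)^{-\lambda}\le4$. For $m=\kappa$, use $\ell=p$. ∎

**Lemma A.3 (Domination).** *If $h>0$, $\beta$ is real with $|\beta|\le\lambda h/4$, and $0<\mu^2\le(1-h)\lambda^2$, then the operator with kernel*

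$$\exp\Big(i\beta(|u|^2-|u'|^2)-\tfrac12\mu^2|u-u'|^2\Big)$$

*is $\preceq(\lambda/\mu)^{2\kappa}K$.*

*Proof.* Both operators are tensor powers of positive operators, so we may take $\kappa=1$. Put $D=\lambda^2-\mu^2$ and $\zeta=D/2-h+i\beta$. Since $h^2+\beta^2\le h^2\lambda^2\le hD$, we have $|\zeta|\le D/2$.

Let $\mathcal F_t$ be the Fock space of entire functions with squared norm $\frac t\pi\int_{\mathbb C}|g(z)|^2e^{-t|z|^2}$. Its reproducing kernel is $e^{tz\bar z'}$. Because $|e^{\zeta z^2}|^2\le e^{D|z|^2}$, multiplication by $e^{\zeta z^2}$ maps $\mathcal F_{\mu^2}$ to $\mathcal F_{\lambda^2}$ with squared norm at most $(\lambda/\mu)^2$. Applying its adjoint to finite combinations of reproducing kernels at real points gives

$$e^{\zeta u^2+\bar\zeta u'^2+\mu^2uu'}\preceq(\lambda/\mu)^2e^{\lambda^2uu'}.$$

Multiply both kernels by $e^{(h-\lambda^2/2)(u^2+u'^2)}$. ∎

**Lemma A.4 (Complex Heat Flow).** *Let $0<h<1$, $\mathrm{Re}\,\tau>0$ and $|\tau|^2\le h\,\mathrm{Re}\,\tau$. The operator*

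$$(T_\tau G)(y)=(e^{\tau\Delta}G)(\sqrt{1-h}\;y)$$

*has norm at most $(1-h)^{-m/2}$ on $L^2(\gamma_m)$. It maps each symmetric $j$-space into a symmetric $j$-space that does not depend on $\tau$.*

*Proof.* Here $e^{\tau\Delta}$ is convolution with $(4\pi\tau)^{-m/2}e^{-|y|^2/(4\tau)}$. The convolution converges absolutely for $G\in L^2(\gamma_m)$, because $\mathrm{Re}(1/\tau)>1$.

**1. Norm.** For $\eta\in\mathbb R^m$, conjugating $e^{\tau\Delta}$ by $e^{\eta\cdot y/2}$ gives a Fourier multiplier of modulus

$$\exp\Big(\mathrm{Re}\,\tau\,\big(\tfrac14|\eta|^2-|\xi|^2\big)+\mathrm{Im}\,\tau\;\xi\cdot\eta\Big)\le e^{h|\eta|^2/4}.$$

Thus $\int|e^{\tau\Delta}\psi|^2e^{\eta\cdot y}dy\le e^{h|\eta|^2/2}\int|\psi|^2e^{\eta\cdot y}dy$ for $\psi\in C_c^\infty$. Averaging over $\eta\sim\gamma_m$ yields

$$\int|e^{\tau\Delta}\psi|^2e^{|y|^2/2}dy\le(1-h)^{-m/2}\int|\psi|^2e^{|y|^2/(2-2h)}dy .$$

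By duality,

$$\int|e^{\tau\Delta}G|^2e^{-|y|^2/(2-2h)}dy\le(1-h)^{-m/2}\int|G|^2e^{-|y|^2/2}dy .$$

Rescaling $y$ gives the norm bound.

**2. Symmetry.** If $a=|y-b|^2$, the level sets of $(By,a(y))$ are the orbits of the orthogonal maps about $b$ that act trivially on the row space of $B$. If $a$ is linear, they are the orbits of a group of translations. Convolution with a radial kernel commutes with both groups. The final dilation only replaces $b$ by $b/\sqrt{1-h}$. ∎

## A.2 Proof of Theorem 4.1

**1. Slicing.** Choose orthonormal vectors $a_1,\dots,a_\kappa\in A$ and $a'_0,\dots,a'_\kappa\in A^\perp$. Use the orthonormal coordinates

$$u_i=\frac{(a_i+a_i')\cdot x}{\sqrt2},\qquad v_i=\frac{(a_i-a_i')\cdot x}{\sqrt2},\qquad s=a_0'\cdot x,$$

and let $x'$ be the remaining coordinates. Then $q=q_0+q'(x')$, where $q_0=\frac12|u-v|^2+s^2$.

Set $y=(u,s)\in\mathbb R^m$ with $m=\kappa+1$. For almost every $(v,x')$, each unit, viewed as a function of $y$, lies in a symmetric $j$-space that does not depend on $(v,x')$. Let $P$ project onto the closed span of these $n$ spaces, and define

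$$E_v(y)=e^{i\lambda q_0},\qquad \rho(\lambda)^2=\mathbb E_v\|PE_v\|^2 .$$

Cauchy–Schwarz gives $|\langle F,f_\lambda\rangle|\le|\langle F,e^{i\lambda q}\rangle|\le\rho(\lambda)\|F\|$. Hence $\|F-f_\lambda\|^2\ge\|f_\lambda\|^2-\rho(\lambda)^2$. As $m\le2\kappa$, it suffices to prove

$$\rho(\lambda)^2\le C\big(m^4n\,\lambda^{j-\kappa}\big)^{1/3}. \tag{3}$$

**2. From one frequency to a band.** Fix $0<h\le1/(8m)$. Let $\theta$ be uniform on $[0,h]$, independent of $v$, and put

$$\tau=\frac h{\lambda^2}+\frac{i\theta}{4\lambda}.$$

Then $|\tau|^2\le h\,\mathrm{Re}\,\tau$, so Lemma A.4 applies. In one variable,

$$e^{\tau\Delta}e^{i\mu t^2}=(1-4i\mu\tau)^{-1/2}\exp\frac{i\mu t^2}{1-4i\mu\tau}.$$

For $\mu\in\{\lambda/2,\lambda\}$, we have $1-4i\mu\tau=1+\theta\mu/\lambda-4ih\mu/\lambda^2$. The prefactor thus has modulus at most one and equals $1+O(h)$. The new frequency $\mu/(1-4i\mu\tau)$ has nonnegative imaginary part and lies within $4h$ of $\mu/(1+\theta\mu/\lambda)$. Define

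$$g_{v,\theta}(y)=\exp\left(\frac{i\lambda\,|\sqrt{1-h}\,u-v|^2}{2+\theta}+\frac{i\lambda(1-h)s^2}{1+\theta}\right).$$

Using $|e^{iz}-1|\le|z|$ for $\mathrm{Im}\,z\ge0$, we obtain

$$|T_\tau E_v-g_{v,\theta}|\le Ch\,(m+|u|^2+|v|^2+s^2).$$

The right side has $L^2$ norm $O(mh)$ in $(y,v)$.

Let $P'$ project onto the closed span of the $n$ image spaces in Lemma A.4. It does not depend on $\theta$. Since $T_\tau PE_v$ lies in its range,

$$\|(I-P')g_{v,\theta}\|\le\|g_{v,\theta}-T_\tau E_v\|+(1+Cmh)\|(I-P)E_v\| .$$

Both $E_v$ and $g_{v,\theta}$ have norm one. Squaring and averaging therefore gives

$$\rho(\lambda)^2\le\mathbb E_{v,\theta}\|P'g_{v,\theta}\|^2+Cmh . \tag{4}$$

Let $U$ be multiplication by $e^{i\lambda(1-h)(|u|^2/2+s^2)}$. Up to a phase independent of $y$, we have $g_{v,\theta}=U(\varphi_{v,\theta}\otimes e_\theta)$, where

$$\varphi_{v,\theta}(u)=e^{i\beta_\theta|u|^2-i\mu_\theta u\cdot v},\qquad e_\theta(s)=e^{-i\omega_\theta s^2},$$

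$$\beta_\theta=-\frac{\lambda(1-h)\theta}{2(2+\theta)},\qquad \mu_\theta=\frac{2\lambda\sqrt{1-h}}{2+\theta},\qquad \omega_\theta=\frac{\lambda(1-h)\theta}{1+\theta}.$$

**3. The variables $u$.** We have $|\beta_\theta|\le\lambda h/4$ and $(1-2h)\lambda^2\le\mu_\theta^2\le(1-h)\lambda^2$. The operator $\mathbb E_v[\varphi_{v,\theta}\varphi_{v,\theta}^*]$ has the kernel of Lemma A.3. Hence, for every $\theta$,

$$\mathbb E_v[\varphi_{v,\theta}\varphi_{v,\theta}^*]\preceq(1-2h)^{-\kappa}K\preceq CK. \tag{5}$$

**4. The variable $s$.** Identify $L^2(\gamma_1)$ with $L^2(\mathbb R)$ as in Lemma A.2, and put $b=\frac12+2\lambda h$. Then $e_\theta$ becomes $\psi=(2\pi)^{-1/4}e^{-s^2/4-i\omega_\theta s^2}$, which satisfies

$$\int s^2|\psi|^2=1,\qquad \int|\psi'|^2=\tfrac14+4\omega_\theta^2\le b^2 .$$

The operator $\frac12(bs^2-b^{-1}\partial_s^2-1)$ has eigenfunctions $H_p(\sqrt b\,s)e^{-bs^2/2}$ with eigenvalues $p=0,1,\dots$. Its quadratic form at $\psi$ is at most $b-\frac12=2\lambda h$. Let $\Pi_0$ project onto the eigenfunctions with $p\le\lambda$. Markov's inequality gives $\|(I-\Pi_0)e_\theta\|^2\le2h$. Consequently,

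$$\tilde e_\theta:=\Pi_0\big(\mathbf 1[|s|\ge h]\,e_\theta\big)\qquad\text{satisfies}\qquad\|e_\theta-\tilde e_\theta\|^2\le Ch. \tag{6}$$

Let $p_0$ be the density of $s^2$. It is at most $1/h$ on $[h^2,\infty)$. For $\chi\in L^2(\gamma_1)$ with even part $\chi_{\rm ev}$,

$$\big\langle\chi,\mathbf 1[|s|\ge h]e_\theta\big\rangle=\int_{h^2}^\infty\chi_{\rm ev}(\sqrt t)\,p_0(t)\,e^{i\omega_\theta t}\,dt .$$

By Plancherel's theorem, the squared modulus of the right side, integrated over all frequencies, is at most $2\pi h^{-1}\|\chi\|^2$. Since $d\omega_\theta/d\theta\ge\lambda/2$, the density of $\omega_\theta$ is at most $2/(\lambda h)$. Applying these bounds to $\Pi_0\chi$ gives

$$\mathbb E_\theta[\tilde e_\theta\tilde e_\theta^{\,*}]\preceq\frac{4\pi}{\lambda h^2}\,\Pi_0 . \tag{7}$$

**5. Conclusion.** Combining (4)–(7) with Lemma A.2,

$$\rho(\lambda)^2\le Cmh+\frac{C}{\lambda h^2}\operatorname{tr}\big[P'U(K\otimes\Pi_0)U^*\big]\le Cmh+\frac{Cnm^2}{h^2\lambda^{\kappa-j}} .$$

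Let $\delta=(m^4n\lambda^{j-\kappa})^{1/3}$. If $\delta\le1/8$, the choice $h=\delta/m$ gives (3). Otherwise (3) follows from $\rho\le1$. ∎

## A.3 Proof of Theorem 4.2

**1. A window.** In $\mathbb R^r$, let $\mathcal B$ be the centered ball of radius $\sqrt{8r}/\epsilon$, and let $w(y)=\Pr[y+Z\in\mathcal B]$ with $Z\sim\gamma_r$. Markov's inequality gives $\|1-w\|^2\le\mathbb E(1-w)\le\epsilon^2/4$. Put

$$g_\pm(y)=w(y)e^{\pm i\lambda|y|^2},\qquad \sigma^2=1+4\lambda^2,\qquad M=(2\pi)^{-r/2}\mathrm{vol}(\mathcal B)\le C_\epsilon^r .$$

The Fourier density of $e^{-|y-b|^2/2\pm i\lambda|y|^2}$ has modulus $\sigma^{r/2}$ times the density of $\mathcal N(\pm2\lambda b,\sigma^2I)$. Integrating over $b\in\mathcal B$ gives

$$|\hat g_\pm|\le M\sigma^{r/2}p_\Xi,\qquad p_\Xi\le\sigma^{-r}. \tag{8}$$

Here $p_\Xi$ is the density of $\Xi=2\lambda b+\sigma Z$, with $b$ uniform on $\mathcal B$ and independent of $Z$.

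If a function is the mean of a random function $X$, some average of $n$ samples of $X$ has squared error at most $\mathbb E\|X\|^2/n$. In both cases below, we apply this to $w(y)e^{i\lambda q}$ with error $\epsilon/2$ and take real parts.

**2. GMUs.** Let $r=k-j$. Choose a $j$-dimensional subspace $A_0\subset A$, and let $y\in\mathbb R^r$ be the coordinates in its orthogonal complement within $A$. For each $b\in\mathbb R^r$, the function $q+|y-b|^2$ is the squared distance to a translate of $A_0$. Moreover,

$$w(y)e^{i\lambda q}=\int\hat g_-(\xi)\,e^{-i|\xi|^2/(4\lambda)}\,e^{i\lambda(q+|y+\xi/(2\lambda)|^2)}\,d\xi .$$

Sampling $\xi$ in proportion to $|\hat g_-|$ gives $\mathbb E\|X\|^2\le M^2\sigma^r$ by (8). This proves the first bound.

**3. Extended units.** Let $r=d-k-j\ge2$, and write the coordinates in $A^\perp$ as $(z,y)\in\mathbb R^j\times\mathbb R^r$. Let $\vartheta$ be uniform on $S^{r-1}$, whose area is $\Omega_r\le(C/\sqrt r)^{r-1}$. In polar coordinates, $w(y)e^{i\lambda q}$ is the mean of

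$$X=e^{i\lambda|z|^2}\,\Omega_r\int_0^\infty\hat g_+(t\vartheta)\,t^{r-1}e^{it\vartheta\cdot y}\,dt,$$

which depends on $j+1$ linear forms. Plancherel's theorem in one variable and (8) give

$$\mathbb E\|X\|^2\le C\,\Omega_r\int|\hat g_+(\xi)|^2|\xi|^{r-1}d\xi\le C\,\Omega_rM^2\,\mathbb E|\Xi|^{r-1}.$$

Since $\mathbb E|\Xi|^{r-1}\le(C_\epsilon\lambda\sqrt r)^{r-1}$ and $r\le2(r-1)$, this is at most $(C_\epsilon\lambda)^{r-1}$ after enlarging $C_\epsilon$. ∎

## A.4 Proof of Corollary 4.5

Since $\kappa\ge1$, we have $d\ge3$. Markov's inequality for $e^{q/4}$ gives $\Pr[q>10d]\le(\sqrt2\,e^{-5/2})^d\le1/256$.

The function $\psi(t)=\cos(\lambda d\min\{\log(1/t),10\})$ is $C\lambda d$-Lipschitz on $[0,1]$, and $\|\psi(e^{-q/d})-f_\lambda\|\le1/8$. By Jackson's theorem, some polynomial of degree at most $C\lambda d$ approximates $\psi$ uniformly within $1/8$. Evaluating it at $e^{-q/d}$ gives $g$ with $\|g-f_\lambda\|\le1/4$. Apply Corollary 4.3 with $\epsilon=1/2$. ∎

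## A.5 Proof of Theorem 5.1

Let $r=k-j$. Constants may depend on $d$ and $R$.

**1. Lower bound.** Let $F$ consist of $n$ extended units, and use the notation of Appendix A.2. Here $\kappa=k$ and $q=q_0+|x'|^2$. Since $d\ge2k+2$, the density of $|x'|^2$ is bounded below on $[R/2,R]$. Let $P$ act on functions of $(y,v)$ through $y$. By Plancherel's theorem in $t$,

$$\|F-\mathbf 1[q\le R]\|^2\ge c\int_0^{R/2}\big\|(I-P)\mathbf 1[q_0\le t]\big\|^2dt=\frac c{2\pi}\int_{\mathbb R}\frac{\|(I-P)g_\lambda\|^2}{\lambda^2}\,d\lambda, \tag{9}$$

where $g_\lambda=(e^{i\lambda q_0}-e^{i\lambda R/2})\,\mathbf 1[q_0\le R/2]$.

Fix a nonzero smooth $\psi\ge0$ supported in $(0,R/2)$, and put $\chi_\lambda=\psi(q_0)e^{i\lambda q_0}$. By the Riemann–Lebesgue lemma, $\langle g_\lambda,\chi_\lambda\rangle\to\mathbb E\psi(q_0)>0$ as $\lambda\to\infty$. For $\lambda\ge4$, using (3) when $|\mu|\le\lambda/2$ and $\rho\le1$ otherwise,

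$$\|P\chi_\lambda\|\le\int|\hat\psi(\mu)|\,\rho(\lambda+\mu)\,d\mu\le C(n\lambda^{-r})^{1/6}+C/\lambda .$$

Since $\|g_\lambda\|\le2$, it follows that $|\langle(I-P)g_\lambda,\chi_\lambda\rangle|\ge c$ for all $\lambda\ge C'n^{1/r}$, with $C'$ sufficiently large. Hence $\|(I-P)g_\lambda\|\ge c$ on this range, and (9) is at least $c\,n^{-1/r}$.

**2. Upper bound.** Now let $\psi(t)=e^t\mathbf 1_{[0,R]}(t)$, so that $|\hat\psi(\mu)|\le C/(1+|\mu|)$. For $\Lambda\ge2$, put

$$\phi_\Lambda(t)=\int_{-\Lambda}^{\Lambda}\hat\psi(\mu)e^{-\zeta t}\,d\mu,\qquad\zeta=1-i\mu .$$

As $q$ has bounded density, Plancherel's theorem gives $\|\phi_\Lambda(q)-\mathbf 1[q\le R]\|^2\le C/\Lambda$.

Let $T=\sqrt{C_1\log\Lambda}$ and $\delta=1/(\Lambda T)$. Poisson summation gives

$$\delta\sqrt{\zeta/\pi}\sum_{b\in\delta\mathbb Z}e^{-\zeta(t-b)^2}=\sum_{p\in\mathbb Z}e^{-\pi^2p^2/(\zeta\delta^2)}e^{2\pi ipt/\delta},$$

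and $\mathrm{Re}(1/\zeta)\ge1/(2\Lambda^2)$. Let $S_\zeta(t)$ be the left side restricted to $|b|\le2T$. Then $S_\zeta(t)=1+O(\sqrt\Lambda\,e^{-T^2})$ for $|t|\le T$, and $|S_\zeta|\le C\sqrt\Lambda$ everywhere. With $y\in\mathbb R^r$ as in Step 2 of Appendix A.3, set

$$F=\mathrm{Re}\int_{-\Lambda}^{\Lambda}\hat\psi(\mu)\,e^{-\zeta q}\prod_{i=1}^rS_\zeta(y_i)\,d\mu .$$

Expanding the product writes $F$ as a sum of at most $(C\Lambda\log\Lambda)^r$ functions of $q+|y-b|^2$, each a GMU of order $j$. Since $\Pr[\max_i|y_i|>T]\le2re^{-T^2/2}$, a large $C_1$ ensures $\|F-\phi_\Lambda(q)\|^2\le C/\Lambda$. Take $\Lambda=c\,n^{1/r}/\log n$, absorbing bounded $n$ into the constant. ∎

## A.6 Proof of Theorem 5.2

**1. Upper bound.** Let $y\in\mathbb R^{k-j}$ be as in Step 2 of Appendix A.3. The unit ball of $\mathbb R^{k-j}$ has a $1/(4\sqrt L)$-net with at most $(9\sqrt L)^{k-j}$ points $b$. Put

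$$F=\sum_b\phi(q+|y-b|^2),\qquad\phi(t)=e^{-Mt}\cos(\pi Lt).$$

At a labelled point, each term with $|y-b|^2\le1/(8L)$ has the correct sign. The term with the nearest $b$ has modulus at least $\cos(3\pi/8)\,e^{-M(q+1/(16L))}$. Each term with $|y-b|^2>1/(8L)$ has modulus at most $e^{-M(q+1/(8L))}$. For large $M$, the sum therefore has the correct sign.

**2. An unused direction.** Suppose $F$ has width $n\le c\sqrt{L/k}/\log L\le\sqrt L$. Each unit involves at most $k$ vectors: the rows of $B_i$ and, for radial type, the center $b_i$. Since $d>k(n+1)$, some unit vector $e$ is orthogonal to all of them and to $A$. For $y\in A$ and $|y|^2\le s\le1$, let

$$x(y,s)=y+\sqrt{s-|y|^2}\;e .$$

Then $|x|^2=s$ and $q=s-|y|^2$. A unit of linear type depends only on $y$. A unit of radial type depends only on $(B_iy,\ s-2b_i\cdot y)$. For each radial unit, choose a unit vector $a_i\in A\cap\ker B_i$, which exists because $\operatorname{rank}B_i<k$.

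**3. A base point.** Draw $y_0$ uniformly from the ball of radius $1/2$ in $A$. Each $\beta_i=(b_i-y_0)\cdot a_i$ has density at most $D=C\sqrt k$. With probability at least $3/4$, all $|\beta_i|$ are at least $1/(8nD)$. Also,

$$\mathbb E\min(|\beta_i|^{-1},8nD)\le2D(1+\log4n).$$

By Markov's inequality, some $y_0$ satisfies $\sum_i|\beta_i|^{-1}\le Cn\sqrt k\log L\le\sqrt L$, provided $c$ is small.

**4. An alternating sum.** Unit $i$ is invariant under translation of $(y,s)$ by

$$t_i=\frac{(a_i,\ 2b_i\cdot a_i)}{2L\beta_i}\quad\text{(radial type)},\qquad t_i=(0,\,1/L)\quad\text{(linear type)}.$$

For $S\subseteq\{1,\dots,n\}$, let $(y_S,s_S)=(y_0,|y_0|^2+1/L)+\sum_{i\in S}t_i$. Then $|y_S-y_0|\le1/(2\sqrt L)$ and

$$s_S-|y_S|^2=\frac{1+|S|}{L}-|y_S-y_0|^2>0 .$$

For $L\ge16$, these bounds give $s_S\le\frac5{16}+\frac{25}{64}<1$. Thus $x_S=x(y_S,s_S)$ is a labelled point with label $(-1)^{1+|S|}$. Pairing $S$ with $S\cup\{i\}$ cancels unit $i$, so $\sum_S(-1)^{|S|}F(x_S)=0$. If $F$ separated the shells, every term would be negative. ∎

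## A.7 Proof of Theorem 6.1

**1. The target.** The Hilbert curve $H:[0,1]\to[0,1]^2$ preserves Lebesgue measure and is $\frac12$-Hölder. Let $\Phi$ be the Gaussian distribution function, and set $\Psi=(\Phi^{-1},\Phi^{-1})\circ H\circ\Phi$. Then $\Psi$ maps $\gamma_1$ to $\gamma_2$. Write $x=(y,z)$ with $y=(y_1,\dots,y_p)\in(\mathbb R^2)^p$ and $z\in\mathbb R^p$. Define

$$S(x)=\sum_{i=1}^py_i\cdot\Psi(z_i),\qquad f=\cos2S .$$

Averaging over $z$ first gives $\|f\|^2=\frac12+\frac12\mathbb Ee^{-8|y|^2}\ge\frac12$.

**2. Lower bound.** Any quadratic has the form $Q(y,z)=a(y)+z^\top By+a'(z)$, with $B\in\mathbb R^{p\times2p}$. Hence almost all slices of a quadratic unit lie in one $p$-space on $\mathbb R^{2p}$. The average over $z$ of $e^{2iS(y,z)}e^{-2iS(y',z)}$ is $e^{-2|y-y'|^2}$, which is the kernel $K$ with $h=0$ and $\lambda=2$. Lemma A.2, with $m=\kappa=2p$ and $j=p$, gives

$$\mathbb E_z\big\|Pe^{2iS(\cdot,z)}\big\|^2\le32\,np^2\,2^{-p}\le\tfrac14 .$$

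As in Step 1 of Appendix A.2, this implies $\|F-f\|\ge1/2$.

**3. The deep network.** Choose $T=O(\sqrt{\log2p})$ so that, with probability at least $0.999$, all coordinates of $y$, $z$ and the $\Psi(z_i)$ lie in $[-T,T]$. Clip $\Psi$ coordinatewise to this interval. The resulting map $\Psi_T$ is $\frac12$-Hölder with constant $O(e^{T^2/2})=\mathrm{poly}(p)$.

By Jackson's theorem in three variables, $y_i\cdot\Psi_T(z_i)$ is within $1/(200p)$ on $[-T,T]^3$ of a trigonometric polynomial with polynomially bounded degree and coefficients. Each term is a function of one linear form. Interpolating the terms piecewise linearly gives one ReLU layer of polynomial width that computes $S$ within $1/100$ on the good event.

A second layer interpolates $\cos2t$ within $1/100$ on $|t|\le2pT^2+1$ and is constant on either side of this interval. The resulting network $g$ is bounded by one and has error at most $0.03$ on the good event. Thus $\|g-f\|<1/4$, and $\|F-g\|\ge1/4$. ∎
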